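# A Stored-Jacobian Framework for Minimax Problems Affine in the Dual Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimax problems that are smooth and strongly convex in the primal variable, with condition number $\kappa$, and affine in an $m$-dimensional dual variable. With bilinear coupling, $\tilde O(m+\sqrt\kappa)$ gradient queries suffice, because the coupling matrix can be read once. With nonlinear coupling, the best known high-accuracy bound is $\tilde O(m+\sqrt{m\kappa})$.

We give a deterministic method with complexity $\tilde O(m+\sqrt\kappa)$ for Lagrangians of smooth convex constraints with bounded multipliers. The same bound holds for dual sets that are ellipsoids or polytopes with polynomially many vertices. It is optimal among deterministic methods, up to logarithms. For an arbitrary convex body as the dual set, we obtain $\tilde O(m+m^{2/3}\kappa^{1/3}+\sqrt\kappa)$. Without primal convexity, the same subroutine reduces the factor $m$ in the prox-linear query bound to $m^{3/4}$, and to $\tilde O(\sqrt m)$ on the simplex. All bounds count oracle queries in exact arithmetic.

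## 1 Introduction

Constrained optimization, distributionally robust learning and worst-case design lead to problems of the form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y):=f_0(x)+\sum_{j=1}^m y_jf_j(x). \tag{1}$$

Here $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $\mathcal Y\subset\mathbb R^m$ is a convex body (compact and convex, with nonempty interior). Both sets are known. A query at $(x,y)\in\mathcal X\times\mathcal Y$ returns $f$, $\nabla_xf$ and $\nabla_yf$. It reveals all the values $f_j(x)$, but only one combination of their gradients, as a single adjoint pass would. Reading the whole Jacobian takes $m+1$ queries.

Suppose that $f(\cdot,y)$ is $\mu$-strongly convex and $\ell$-smooth, and write $\kappa=\ell/\mu$. When $\ell$ also bounds the coupling, the Catalyst framework of Yang, Zhang, Kiyavash and He [14] reaches duality gap $\epsilon$ in $\tilde O(\ell D_{\mathcal Y}/\sqrt{\mu\epsilon})$ queries, where $D_{\mathcal Y}$ is the diameter of $\mathcal Y$. The matching lower bound [12] uses bilinear instances. In this dimension-free sense, nonlinear coupling costs no more than bilinear coupling.

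That lower bound requires $m$ to be at least of the order of the number of queries. Beyond this point, a bilinear problem becomes easy. One reads its matrix and runs an accelerated proximal gradient method, for a total of $\tilde O(m+\sqrt\kappa)$ queries.

The known bounds for nonlinear $f_j$ are larger. Accelerated prox-linear methods [10, §2.3; 15] take $\tilde O(\sqrt\kappa)$ steps but use a new Jacobian at each step, so they cost $\tilde O(m\sqrt\kappa)$. Recent work [9] addresses the arithmetic cost of accelerated subproblems for this structure. Cutting-plane methods on the dual also cost $\tilde O(m\sqrt\kappa)$ [6, 13]. Fomin and Gasnikov [5] improved this to $\tilde O(m+\sqrt{m\kappa})$, for general concave dependence on $y$. To our knowledge, theirs is also the best bound for (1) that is polylogarithmic in $1/\epsilon$.

This suggests a question: *does nonlinear coupling remain free once the budget is large enough to read the coupling?* The obstacle is that the Jacobian changes as $x$ moves. We show that, for the standard dual sets, it is enough to read it once each time the error is halved.

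Table 1: Query complexity for strongly convex problems, with logarithms omitted.

| Method | Queries | Dependence on $y$ |
|---|---|---|
| Catalyst [14] | $\ell D_{\mathcal Y}/\sqrt{\mu\epsilon}$ | concave, jointly smooth |
| Accelerated prox-linear [10, 15] | $m\sqrt\kappa$ | affine |
| Dual cutting planes [6] | $m\sqrt\kappa$ | concave |
| Fomin–Gasnikov [5] | $m+\sqrt{m\kappa}$ | concave |
| This paper, any convex body | $m+m^{2/3}\kappa^{1/3}+\sqrt\kappa$ | affine |
| This paper, Corollary 3.3(a)–(c) | $m+\sqrt\kappa$ | affine |

Our results are as follows.

(i) We solve (1) in $\tilde O(m+\sqrt\kappa)$ queries for Lagrangians of smooth convex constraints, for polytopes with polynomially many vertices, and for ellipsoids. This matches the deterministic lower bound. No bound on $\|\nabla f_j\|$ is assumed.

(ii) For every convex body $\mathcal Y$, we obtain $\tilde O(m+m^{2/3}\kappa^{1/3}+\sqrt\kappa)$. Up to logarithms, this improves on [5] whenever $1\ll m\ll\kappa$. It is $\tilde O(\sqrt\kappa)$ once $\kappa\ge m^4$.

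(iii) For smooth nonconvex $f(\cdot,y)$, we find an $\epsilon$-stationary point in $O(m+m^{3/4}\ell\Delta_0\epsilon^{-2})$ queries, where $\Delta_0$ is the initial primal error. On the simplex, $m^{3/4}$ becomes $\tilde O(\sqrt m)$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $g(x)=\max_{y\in\mathcal Y}f(x,y)$ and $g^*=\inf_{\mathcal X}g$. The notation $\tilde O$ hides powers of logarithms of $m$, $\kappa$ and $\Delta_0/\epsilon$. As in [5], computation with information already obtained is not charged.

## 2 A Stored-Jacobian Framework for Strongly Convex Problems

**Assumption 1.** *There is a convex set $\mathcal C\supseteq\mathcal Y$ such that $f(\cdot,y)$ is convex and $\ell$-smooth on $\mathbb R^d$ for every $y\in\mathcal C$. For $y\in\mathcal Y$, it is also $\mu$-strongly convex.*

The choice $\mathcal C=\mathcal Y$ is allowed. We seek an $\epsilon$-saddle point, meaning a pair with

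$$\operatorname{gap}_f(\bar x,\bar y):=g(\bar x)-\min_{x\in\mathcal X}f(x,\bar y)\le\epsilon .$$

The geometry of $\mathcal Y$ enters through a regularizer $\omega$. Write

$$J(y,y')=\omega(y)+\omega(y')-2\omega\!\left(\tfrac{y+y'}2\right).$$

**Assumption 2 (Admissible regularizer).** *We know a closed convex function $\omega:\mathcal Y\to[0,\nu]$, with $\nu\ge1$, that has the following property. Whenever $p,q:\mathbb R^m\to\mathbb R$ are affine and $p^2\le q$ on $\mathcal C$,*

$$(p(y)-p(y'))^2\le(q(y)+q(y'))\,J(y,y')\qquad\text{for all }y,y'\in\mathcal Y. \tag{2}$$

Section 3.2 supplies such regularizers. Algorithm 1 describes one phase of the method, which halves the error.

---
**Algorithm 1** `One phase of the stored-Jacobian method`

1. Input: $x_0\in\mathcal X$, a positive bound $\Delta\ge g(x_0)-g^*$, and an integer $N\ge1$.
2. Set $k=\lceil56\sqrt\kappa/N\rceil$, $T=Nk$, $\alpha=28/T$, $\beta=1/(2k)$, $M=\mu/\alpha^2$ and $\tau=\Delta/(4\nu)$.
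3. Set $\mathcal V=\{x\in\mathcal X:\|x-x_0\|^2\le8\Delta/\mu\}$ and $v_0=x_0$.
4. For $t=0,\dots,T-1$:
   - If $k$ divides $t$, choose a new anchor $a$ and read the Jacobian there. Take $a=x_0$ if $t=0$, and $a=\frac1k\sum_{i=t-k+1}^tx_i$ otherwise.
   - Set $z=(1-\alpha-\beta)x_t+\beta a+\alpha v_t$ and $\mathcal S=z+\alpha(\mathcal V-v_t)$.
   - Find a $(\Delta/T)$-saddle point $(x_{t+1},y_t)$ of $(\star)$ on $\mathcal S\times\mathcal Y$.
   - Set $v_{t+1}=\mathcal P_{\mathcal V}\big(v_t-\frac\alpha\mu\nabla_xf(z,y_t)\big)$, where $\mathcal P$ denotes projection.
5. Output: $\bar x=\frac1T\sum_{t<T}x_{t+1}$ and $\bar y=\frac1T\sum_{t<T}y_t$.
---

Note that $\alpha,\beta\le\frac12$, $M\ge4\ell$ and $z\in\mathcal S\subseteq\mathcal V$.

**Auxiliary problem.** Let $L(x,y)=f(z,y)+\langle\nabla_xf(z,y),x-z\rangle$. Each step approximately solves the saddle problem for

$$H(x,y)=L(x,y)+\frac M2\|x-z\|^2-\tau\omega(y). \tag{$\star$}$$

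After one query at $z$, the only unknown part of $H$ is $\langle e(y),x-z\rangle$, where

$$e(y)=\nabla_xf(z,y)-\nabla_xf(a,y)$$

is the drift of the Jacobian since it was last read.

**Linearly convergent subroutine.** We treat the stored Jacobian implicitly and the drift explicitly. The cost then depends on the drift, however large the Jacobian itself may be.

**Lemma 2.1.** *Let $f(\cdot,y)$ be $\ell$-smooth for $y\in\mathcal Y$, and let the Jacobian at $a$ be known. Let $\mathcal S\subseteq\mathcal X$ and $\mathcal Y'\subseteq\mathcal Y$ be nonempty, compact and convex, with $z\in\mathcal S$. Suppose that a known $\lambda\ge1$ satisfies*

$$\|e(y)-e(y')\|^2\le\tfrac12\lambda^2M\tau\,J(y,y')\qquad(y,y'\in\mathcal Y'). \tag{3}$$

*Put $\Gamma=\frac M2\max_{x\in\mathcal S}\|x-z\|^2+\tau\nu$. Then $O(\lambda\log(2+\Gamma/\delta))$ queries give a $\delta$-saddle point of $H$ on $\mathcal S\times\mathcal Y'$.*

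**Restricting the dual variable.** The Bregman divergence $B(y)=f(a,y)-L(a,y)$ is affine in $y$. By smoothness and convexity,

$$\|e(y)\|^2\le2\ell B(y)\qquad(y\in\mathcal C). \tag{4}$$

So a single linear constraint on $y$ limits the drift. Set

$$\bar B=17\kappa\Delta,\qquad\delta=\frac{\tau^2}{2^{11}T\bar B},\qquad\Sigma_0=\frac{M\tau}{8\ell}.$$

A finite difference gives an affine function $\hat B$ with $B\le\hat B\le B+\delta$ on $\mathcal C$ (Appendix A).

For $\lambda=1,2,4,\dots$, put $\Sigma=\lambda^2\Sigma_0$ and apply Lemma 2.1 with accuracy $\delta$ on

$$\mathcal Y_\Sigma=\{y\in\mathcal Y:\hat B(y)\le\Sigma\},$$

skipping empty sets. Accept the first output whose dual point satisfies $\hat B\le\Sigma/4$.

**Relation to earlier methods.** The outer loop is an accelerated prox-linear method. Its pull toward the anchor is the negative momentum of Katyusha [1], where a Bregman divergence pays for sampling variance. Lemma 2.1 uses operator extrapolation [8], and keeping a known matrix inside a proximal step also appears in [7]. Combining inexact constraint Jacobians with exact Lagrangian gradients is established practice in sequential quadratic programming [2].

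The new step is to control the drift only at the multipliers the algorithm selects. Negative momentum bounds $B$ at those multipliers on average. Inequality (2) and the dual restriction turn that average into a global query bound.

## 3 Main Results

### 3.1 Convergence Analysis

We bound the outer and inner loops separately, under Assumptions 1 and 2. Let $B_t$ be the value $B(y_t)$ at step $t$. Proofs are in the appendices.

**Theorem 3.1 (Outer loop).** *Algorithm 1 satisfies*

$$\operatorname{gap}_f(\bar x,\bar y)\le\frac\Delta2,\qquad\frac1T\sum_{t<T}B_t\le\frac{14\Delta}N .$$

**Remark 1.** The uniform bound on $B$ is of order $\kappa\Delta$. The second inequality improves it by a factor of order $\kappa N$.

**Proposition 3.1 (Inner loop).** *The procedure of Section 2 returns a $(\Delta/T)$-saddle point of $H$ on $\mathcal S\times\mathcal Y$. At step $t$ it uses*

$$O\Big(\big(1+\sqrt{B_t/\Sigma_0}\,\big)\log(2\kappa\nu)\Big)$$

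*queries.*

**Corollary 3.2 (Total complexity).** *Let $\Delta_0\ge g(x_0)-g^*$ be given, and let $0<\epsilon\le\Delta_0/2$. Restarting Algorithm 1 finds an $\epsilon$-saddle point in*

$$O\Big(\Big[Nm+\big(N+\sqrt\kappa+\sqrt{\kappa\nu/N}\big)\log(2\kappa\nu)\Big]\log\frac{\Delta_0}\epsilon\Big) \tag{5}$$

*queries. For $N=\lceil(\kappa\nu/m^2)^{1/3}\rceil$, this is*

$$O\Big(\Big[m+\big(\sqrt\kappa+(m\nu\kappa)^{1/3}\big)\log(2\kappa\nu)\Big]\log\frac{\Delta_0}\epsilon\Big). \tag{6}$$

### 3.2 Specific Dual Sets and Complexities

Both entropy and self-concordant barriers give admissible regularizers.

**Lemma 3.1.**

1. *If $\mathcal C$ is the convex hull of $n$ known points, Assumption 2 holds with $\nu=2\ln n$.*
2. *Let $\Phi$ be a $\vartheta$-self-concordant barrier for a convex body $\mathcal C$, with minimizer $y^\circ$, and let $0<\gamma\le\frac12$. On the dual set $(1-\gamma)\mathcal C+\gamma y^\circ$, Assumption 2 holds with $\omega=4(\Phi-\Phi(y^\circ))$ and $\nu=4\vartheta\ln(1/\gamma)$.*

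**Corollary 3.3.** *In the setting of Corollary 3.2, with Assumption 2 dropped, $\tilde O(m+\sqrt\kappa)$ queries suffice in each of the following cases.*

- *(a) **Convex constraints.** Here $\mathcal Y\subset\mathbb R^m_+$, each $f_j$ is convex and $\ell_j$-smooth with $\ell_j>0$, $f_0$ is $\mu$-strongly convex, and $\ell=\ell_0+\max_{y\in\mathcal Y}\sum_{j\ge1}y_j\ell_j$.*
- *(b) **Finitely many scenarios.** The set $\mathcal C$ is the convex hull of $m^{O(1)}$ known points.*
- *(c) **Ellipsoids.** The set $\mathcal Y$ is an ellipsoid.*

*For an arbitrary convex body $\mathcal Y$, $\tilde O(m+m^{2/3}\kappa^{1/3}+\sqrt\kappa)$ queries suffice. In this last case and in (c), $\Delta_0$ must bound $\operatorname{gap}_f(x_0,y^\circ)$, where $y^\circ$ is the center of the barrier.*

Case (b) includes robust optimization over any convex body inside the probability simplex, with smooth strongly convex losses. In cases (a)–(c), the choice $N=1$ already attains the stated bound. Only $O(\log(\Delta_0/\epsilon))$ Jacobians are then read.

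The following bound is a standard chain argument in the style of [10, 12]. We include it to confirm optimality in the present oracle model.

**Proposition 3.2.** *Fix a convex body $\mathcal Y\subset\mathbb R^m$, an interior point $y^\circ$, and $0<\epsilon<\Delta_0/(m+\sqrt\kappa)$. Let $\mathcal X=\mathbb R^d$ with $d\ge m+\sqrt\kappa$. Every deterministic method needs at least $\max\{\lceil m/2\rceil,\lfloor\sqrt\kappa/4\rfloor\}$ queries to find an $\epsilon$-saddle point of some bilinearly coupled instance. The instance satisfies Assumption 1 with $\mathcal C=\mathbb R^m$, and $\operatorname{gap}_f(0,y^\circ)\le\Delta_0$.*

**Remark 2.** Up to logarithms, cases (a)–(c) therefore have the same deterministic complexity as bilinear problems. The bound for arbitrary bodies is likewise optimal when $\kappa\le m$ or $\kappa\ge m^4$. We do not know whether its middle term is necessary between these ranges. The method uses affinity in $y$ and does not improve [5] for general concave dependence.

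## 4 Nonconvex Minimax Optimization

We now drop convexity in $x$. As in [14], call $x$ *$\epsilon$-stationary* if $2\ell\|x-\hat x\|\le\epsilon$, where $\hat x$ minimizes $g(\cdot)+\ell\|\cdot-x\|^2$ over $\mathcal X$.

**Assumption 3.** *The function $f(\cdot,y)$ is $\ell$-smooth for $y\in\mathcal C$, and $\Delta_0=g(x_0)-g^*$ is finite. Assumption 2 is required only for constant $q$.*

The prox-linear method uses $O(\ell\Delta_0\epsilon^{-2})$ Jacobians [4], hence $O(m\ell\Delta_0\epsilon^{-2})$ queries. We balance the cost of reading a Jacobian against the cost of its drift, as is done for Hessians in [3].

---
**Algorithm 2** `Stored Jacobians without convexity`

1. Set $r=\epsilon/(2\ell)$, $M=\ell$, $\delta=\ell r^2/8$, $\tau=\delta/\nu$ and $k=\lceil\sqrt m\,\nu^{-1/4}\rceil$.
2. For $t=0,1,\dots$:
   - If $k$ divides $t$, set $a=x_t$ and read the Jacobian there.
   - Set $z=x_t$ and $\mathcal S=\{x\in\mathcal X:\|x-z\|\le r\}$.
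   - Apply Lemma 2.1 on $\mathcal S\times\mathcal Y$ with $\lambda=6k\sqrt\nu$, and call its primal output $x_{t+1}$.
   - If $g(x_{t+1})>g(x_t)-\ell r^2/4$, return $x_t$.
---

**Theorem 4.1.** *Under Assumption 3, Algorithm 2 returns an $\epsilon$-stationary point in*

$$O\Big(m+\big(\sqrt m\,\nu^{1/4}+\sqrt\nu\big)\big(1+\ell\Delta_0\epsilon^{-2}\big)\Big)$$

*queries.*

**Corollary 4.2.** *Suppose that $f(\cdot,y)$ is $\ell$-smooth for $y\in\mathcal Y$ and that $\Delta_0<\infty$. Then $O(m+m^{3/4}\ell\Delta_0\epsilon^{-2})$ queries suffice. If $\mathcal Y$ is a polytope with $m^{O(1)}$ vertices, then $\tilde O(m+\sqrt m\,\ell\Delta_0\epsilon^{-2})$ queries suffice.*

## Appendix A: Proof of Lemma 2.1

**Finite differences.** For $x\in\mathcal X$ and $s\in(0,1]$, one further query gives the affine function

$$\hat L(x,\cdot)=f(z,\cdot)+\frac{f(z+s(x-z),\cdot)-f(z,\cdot)}s .$$

Wherever $f(\cdot,y)$ is $\ell$-smooth, $|\hat L(x,y)-L(x,y)|\le s\ell\|x-z\|^2/2$. The error can therefore be made as small as required. With error at most $\delta/2$, the function

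$$\hat B=f(a,\cdot)-\hat L(a,\cdot)+\delta/2$$

has the property claimed in Section 2.

**Splitting.** Write $\zeta=(x,y)\in Z=\mathcal S\times\mathcal Y'$, and put

$$\Omega(\zeta)=\tfrac M2\|x-z\|^2+\tau\omega(y),\qquad W(\zeta,\zeta')=\tfrac M2\|x-x'\|^2+\tau J(y,y').$$

Split $L=K+U$, where $U(x,y)=\langle e(y),x-z\rangle$ and $K$ is known. Let $\mathcal K=(\nabla_xK,-\nabla_yK)$, and define $\mathcal U$ in the same way. Both $K$ and $U$ are affine in each variable. Hence, for $u=(x',y')\in Z$,

$$\operatorname{Gap}(\zeta,u):=H(x,y')-H(x',y)=\Omega(\zeta)-\Omega(u)+\langle\mathcal K(\zeta)+\mathcal U(\zeta),\zeta-u\rangle .$$

By (3), every vector $h$ satisfies

$$|\langle e(y)-e(y'),h\rangle|\le\tfrac\lambda2\big(\tau J(y,y')+\tfrac M2\|h\|^2\big).$$

Applying this to both blocks gives

$$|\langle\mathcal U(\zeta)-\mathcal U(\zeta'),u-u'\rangle|\le\tfrac\lambda2\big(W(\zeta,\zeta')+W(u,u')\big). \tag{7}$$

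A query at $(z,y)$ gives the first block of $\mathcal U(\zeta)$ exactly. A finite difference with error at most $\delta/12$ gives the second block approximately. The resulting estimate satisfies

$$|\langle\hat{\mathcal U}(\zeta)-\mathcal U(\zeta),u-u'\rangle|\le\delta/6\qquad(u,u'\in Z).$$

**Iteration.** Put $\rho=\lambda/(1+\lambda)$ and $\xi_0=0$, and take $\zeta_{-1}=\zeta_0\in\arg\min_Z\Omega$. Define

$$\begin{aligned}
c_j&=(1+\rho)\hat{\mathcal U}(\zeta_j)-\rho\,\hat{\mathcal U}(\zeta_{j-1}),\\
(1+\lambda)\xi_{j+1}&=\lambda\xi_j-\mathcal K(\zeta_{j+1})-c_j,\\
\zeta_{j+1}&\in\arg\min_Z\{\Omega-\langle\xi_{j+1},\cdot\rangle\}.
\end{aligned}$$

The last two lines say that $\zeta_{j+1}$ is a saddle point of

$$K+(1+\lambda)\big(\tfrac M2\|x-z\|^2-\tau\omega(y)\big)$$

plus known linear terms. Such a point exists by convexity and compactness, and finding it takes no query.

**Analysis.** Let $D_j(u)=\Omega(u)-\Omega(\zeta_j)-\langle\xi_j,u-\zeta_j\rangle$. The minimality of $\zeta_j$ gives $D_j(u)\ge W(\zeta_j,u)$. For the $x$-block this is strong convexity. For the $y$-block, compare $y_j$ with the midpoint.

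Put $d_j=\mathcal U(\zeta_j)-\mathcal U(\zeta_{j-1})$ and $W_j=W(\zeta_j,\zeta_{j-1})$. Expanding the definitions gives

$$\operatorname{Gap}(\zeta_{j+1},u)=\lambda D_j(u)-(1+\lambda)D_{j+1}(u)-\lambda D_j(\zeta_{j+1})+\langle\mathcal U(\zeta_{j+1})-c_j,\zeta_{j+1}-u\rangle .$$

The last term is at most $\langle d_{j+1}-\rho d_j,\zeta_{j+1}-u\rangle+\delta/2$. Define

$$P_j=\lambda D_j(u)-\rho\langle d_j,\zeta_j-u\rangle+\tfrac{\rho\lambda}2W_j .$$

By (7), $P_j\ge0$. Using (7) again, together with $D_j(\zeta_{j+1})\ge W_{j+1}$,

$$\begin{aligned}
\operatorname{Gap}(\zeta_{j+1},u)-P_j+\frac{P_{j+1}}\rho
&\le\frac\delta2-\lambda D_j(\zeta_{j+1})-\rho\langle d_j,\zeta_{j+1}-\zeta_j\rangle-\frac{\rho\lambda}2W_j+\frac\lambda2W_{j+1}\\
&\le\frac\delta2 .
\end{aligned}$$

Multiply by $\rho^{-j}$ and sum over $j<I$. We have $P_0\le\lambda\Gamma$ and $\sum_{j<I}\rho^{-j}=\lambda(\rho^{-I}-1)$. By convexity, the corresponding weighted average $\bar\zeta$ of the points $\zeta_{j+1}$ satisfies

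$$\operatorname{Gap}(\bar\zeta,u)\le\frac\Gamma{\rho^{-I}-1}+\frac\delta2\qquad(u\in Z).$$

Since $\rho^{-\lambda}\ge2$, it suffices to take $I=\lceil\lambda\log_2(1+2\Gamma/\delta)\rceil$. ∎

## Appendix B: Proofs for Section 3.1

### Proof of Theorem 3.1

Let $\phi=f-\tau\omega$, $G(x)=\max_{y\in\mathcal Y}\phi(x,y)$ and $G^*=\min_{\mathcal V}G$. Then $g-\Delta/4\le G\le g$.

**One step.** The function $v\mapsto H(z+\alpha(v-v_t),y_t)$ is $\mu$-strongly convex, and $v_{t+1}$ minimizes it over $\mathcal V$. Use $M\ge\ell$, then the accuracy of the inner solve, then strong convexity. For every $u\in\mathcal V$,

$$\begin{aligned}
G(x_{t+1})&\le\max_yH(x_{t+1},y)\le\min_{x\in\mathcal S}H(x,y_t)+\Delta/T\\
&\le H(z+\alpha(u-v_t),y_t)-\tfrac\mu2\|u-v_{t+1}\|^2+\Delta/T .
\end{aligned}$$

The first argument of $H$ equals $(1-\alpha-\beta)x_t+\beta a+\alpha u$. The affine function $L(\cdot,y_t)$ lies below $f(\cdot,y_t)$, and at $a$ the difference is $B_t$. Therefore

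$$\begin{aligned}
G(x_{t+1})+\beta B_t\le{}&(1-\alpha-\beta)G(x_t)+\beta G(a)+\alpha\phi(u,y_t)\\
&+\tfrac\mu2\big(\|u-v_t\|^2-\|u-v_{t+1}\|^2\big)+\Delta/T .
\end{aligned} \tag{8}$$

**Summation.** Put $E_t=G(x_t)-G^*\ge0$, so that $E_0\le5\Delta/4$. Each anchor is used for $k$ steps. By convexity of $G$, the sum of $G(a)-G^*$ over all steps is at most $kE_0+\sum_{t=1}^TE_t$. Subtract $G^*$ from both sides of (8) and sum over $t$:

$$\alpha\sum_{t<T}\big[G(x_{t+1})-\phi(u,y_t)\big]+\beta\sum_{t<T}B_t\le\tfrac32E_0+4\Delta+\Delta\le7\Delta . \tag{9}$$

If $u$ minimizes $G$ over $\mathcal V$, every bracket is nonnegative. Hence $\sum_tB_t\le14k\Delta$, which is the second claim.

For general $u$, discard the terms $B_t\ge0$ and use $\alpha T=28$. This gives

$$g(\bar x)-f(u,\bar y)\le\Delta/4+\Delta/4\qquad(u\in\mathcal V). \tag{10}$$

**Removing the ball.** The minimizer $x^*$ of $g$ satisfies $\|x^*-x_0\|\le\sqrt{2\Delta/\mu}$, so it lies in $\mathcal V$. Let $u$ minimize $f(\cdot,\bar y)$ over $\mathcal V$. Then

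$$\tfrac\mu2\|u-x^*\|^2\le f(x^*,\bar y)-f(u,\bar y)\le g(\bar x)-f(u,\bar y)\le\Delta/2 .$$

Thus $\|u-x_0\|\le(1+\sqrt2)\sqrt{\Delta/\mu}<\sqrt{8\Delta/\mu}$. The ball constraint is inactive, so $u$ minimizes $f(\cdot,\bar y)$ over all of $\mathcal X$. Now (10) proves the first claim. ∎

### Proof of Proposition 3.1

Since $a,z\in\mathcal V$, we have $0\le B\le16\kappa\Delta$ on $\mathcal C$, and hence $0\le\hat B\le\bar B$ there. Also, $\Sigma_0\ge\tau/2$ and $\Gamma\le17\Delta$.

**Cost of one round.** For a unit vector $h$, apply (2) with $p=\langle e(\cdot),h\rangle$ and $q=2\ell\hat B$. This is permitted by (4). Taking the supremum over $h$ gives, on $\mathcal Y_\Sigma$,

$$\|e(y)-e(y')\|^2\le4\ell\Sigma\,J(y,y')=\tfrac12\lambda^2M\tau\,J(y,y').$$

So Lemma 2.1 applies. The procedure stops at the latest when $\Sigma\ge4\bar B$.

Since $\Gamma/\delta=O(\nu^2\kappa T)$, a round costs $O(\lambda\log(2\kappa\nu T))$ queries. This is $O(\lambda\log(2\kappa\nu))$ whenever $N\le\lceil\kappa\nu\rceil$. That range contains both choices of $N$ used in this paper. The logarithms displayed in Proposition 3.1 and in (5) need this restriction; for larger $N$, replace $\log(2\kappa\nu)$ by $\log(2\kappa\nu N)$.

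**The accepted pair solves the unrestricted problem.** Let $(\tilde x,\tilde y)$ be accepted at level $\Sigma$, and put $\theta=\tau/(4\bar B)\le1$. For every $y\in\mathcal Y$,

$$\hat B\big((1-\theta)\tilde y+\theta y\big)\le\Sigma/4+\tau/4\le\Sigma .$$

The point $\tilde y$ maximizes $H(\tilde x,\cdot)$ over $\mathcal Y_\Sigma$ to within $\delta$. Concavity therefore gives

$$H(\tilde x,y)-H(\tilde x,\tilde y)\le\delta/\theta .$$

The gap over $\mathcal S\times\mathcal Y$ is at most $\delta/\theta+\delta\le\tau/(256T)\le\Delta/T$.

**The accepted level is controlled by $B_t$.** Suppose that $\lambda>1$ at acceptance. The previous set $\mathcal Y_{\Sigma/4}$ contains $\tilde y$, so that round was not skipped. Its output $y'$ was rejected, and hence $\hat B(y')>\Sigma/16$.

Let $\psi(y)=\min_{x\in\mathcal S}H(x,y)$. Both $\tilde y$ and $y'$ maximize $\psi$ over $\mathcal Y_{\Sigma/4}$ to within $\delta$. Since $\psi+\tau\omega$ is concave,

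$$\tau J(\tilde y,y')\le2\psi\big(\tfrac{\tilde y+y'}2\big)-\psi(\tilde y)-\psi(y')\le2\delta .$$

Apply (2) with $p=\hat B$ and $q=\bar B\hat B$. Since $\tau\le2\Sigma$,

$$\big(\hat B(\tilde y)-\hat B(y')\big)^2\le\bar B\cdot\frac\Sigma2\cdot\frac{2\delta}\tau=\frac{\Sigma\tau}{2^{11}T}\le\Big(\frac\Sigma{32}\Big)^2 .$$

Thus $\hat B(\tilde y)\ge\Sigma/32$, which gives $\lambda^2\Sigma_0\le32(B_t+\delta)$. Since $\delta\le\Sigma_0$, we obtain $\lambda=O(1+\sqrt{B_t/\Sigma_0})$. Summing the geometric costs of the rounds completes the proof. ∎

### Proof of Corollary 3.2

Each phase halves the error bound, so $\lceil\log_2(\Delta_0/\epsilon)\rceil$ phases suffice. A phase spends $N(m+1)$ queries on Jacobians, at affinely independent points of $\mathcal Y$.

We have $\Delta/\Sigma_0=32\kappa\nu\alpha^2$. By Cauchy–Schwarz and Theorem 3.1,

$$\sum_{t<T}\sqrt{B_t/\Sigma_0}\le T\sqrt{\frac{14\Delta}{N\Sigma_0}}=O\big(\sqrt{\kappa\nu/N}\big).$$

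Together with $T\le56\sqrt\kappa+N$, this gives (5).

For the stated choice of $N$, we have $N\le\lceil\kappa\nu\rceil$, $Nm\le m+(m\nu\kappa)^{1/3}$ and $\sqrt{\kappa\nu/N}\le(m\nu\kappa)^{1/3}$. This gives (6). ∎

## Appendix C: Proofs for Section 3.2

### Proof of Lemma 3.1

**Entropy.** Let $\mathcal C=\operatorname{conv}\{c_1,\dots,c_n\}$, and define

$$\omega(y)=2\min\Big\{\sum_iw_i\ln(nw_i):\ w\ge0,\ \sum_iw_i=1,\ \sum_iw_ic_i=y\Big\}.$$

This function is closed and convex, with values in $[0,2\ln n]$. Let $w,w'$ attain the minima for $y,y'$. Their average is feasible for the midpoint. Pinsker's inequality for two-point distributions gives

$$s\ln s+t\ln t-(s+t)\ln\frac{s+t}2\ge\frac{(s-t)^2}{2(s+t)} .$$

Consequently $J(y,y')\ge\sum_i(w_i-w_i')^2/(w_i+w_i')$, with $0/0$ read as $0$. By Cauchy–Schwarz,

$$\Big(\sum_i(w_i-w_i')p(c_i)\Big)^2\le J(y,y')\sum_i(w_i+w_i')p(c_i)^2\le J(y,y')\,(q(y)+q(y')).$$

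**Barriers.** Write $\|h\|_b^2=\langle\nabla^2\Phi(b)h,h\rangle$ for interior points $b$. We use three standard facts [10, Chapter 4; 11, Chapter 2].

- If $\|h\|_b\le1$, then $b+h\in\mathcal C$.
- If $b+h$ is interior, then $\Phi(b+h)\ge\Phi(b)+\langle\nabla\Phi(b),h\rangle+\|h\|_b-\ln(1+\|h\|_b)$.
- For $y\in\mathcal C$, we have $\Phi((1-\gamma)y+\gamma y^\circ)\le\Phi(y^\circ)+\vartheta\ln(1/\gamma)$.

The third fact gives the range of $\omega$. For $y\ne y'$, put $b=(y+y')/2$, $h=(y-y')/2$ and $s=\min\{1,\|h\|_b\}$. The second fact gives

$$J(y,y')\ge8(s-\ln(1+s))\ge2s^2 .$$

The points $y_\pm=b\pm h/s$ lie in $\mathcal C$. This follows from the first fact if $s<1$; otherwise they are $y$ and $y'$. Since $p$ and $q$ are affine,

$$(p(y)-p(y'))^2=s^2(p(y_+)-p(y_-))^2\le2s^2(q(y_+)+q(y_-))=2s^2(q(y)+q(y')).$$

This proves (2). ∎

### Proof of Corollary 3.3

Case (b) follows from Lemma 3.1(1) and (5) with $N=1$. In case (a), Assumption 1 holds on the simplex

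$$\mathcal C=\Big\{y\ge0:\sum_{j\ge1}\ell_jy_j\le\ell-\ell_0\Big\},$$

so (b) applies.

An ellipsoid has a barrier with $\vartheta=1$, and every convex body has one with $\vartheta=O(m)$ [11, Theorem 2.5.1]. Take $\mathcal C=\mathcal Y$ and $\gamma=\epsilon/(4\Delta_0)$. Solve the problem over $(1-\gamma)\mathcal Y+\gamma y^\circ$ to gap $\epsilon/2$. Its primal function is

$$g_\gamma=(1-\gamma)g+\gamma f(\cdot,y^\circ),$$

and its initial error is at most $\Delta_0$. The output satisfies $g_\gamma(\bar x)\le g(x_0)+\epsilon/2$. Hence

$$g(\bar x)-g_\gamma(\bar x)=\frac\gamma{1-\gamma}\big(g_\gamma(\bar x)-f(\bar x,y^\circ)\big)\le\frac\gamma{1-\gamma}\Big(\Delta_0+\frac\epsilon2\Big)\le\frac\epsilon2 .$$

The gap for the original problem is therefore at most $\epsilon$. Lemma 3.1(2) gives $\nu=\tilde O(\vartheta)$. Use (5) with $N=1$ for ellipsoids, and (6) for arbitrary bodies. ∎

### Proof of Proposition 3.2

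Translate so that $y^\circ=0$, and let $\mathcal Y$ contain the ball of radius $r$ about $0$. Put $c=\sqrt{2\mu\Delta_0}$. For orthonormal families $(p_i)_{i\le n}$ and $(q_i)_{i<n}$, write $u_i=\langle p_i,x\rangle$ and consider

$$f(x,y)=\frac\mu2\|x\|^2-cu_1+\sum_{i<n}\Big[A(u_i-u_{i+1})^2+A'\langle q_i,y\rangle(u_i-u_{i+1})\Big].$$

We use two choices of parameters:

- $n=\lceil m/2\rceil$, $A=0$ and $A'=c\sqrt n/r$;
- $n=\lfloor\sqrt\kappa/4\rfloor$, $A=\ell/16$ and $A'=0$, when $\kappa\ge16$.

Both satisfy Assumption 1 with $\mathcal C=\mathbb R^m$, and $\operatorname{gap}_f(0,0)\le\Delta_0$.

Suppose a method makes at most $n-1$ queries. Pad this to exactly $n-1$, and regard its output as query $n$. After seeing query $t$, choose $p_t$ orthogonal to the earlier $p_i$ and to all primal query points so far. For $t<n$, choose $q_t$ in the same way. The dimensions allow this, and the $q_i$ are not needed when $A'=0$.

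The answer to query $t$ does not depend on later vectors. The answers are therefore consistent with one instance, and the output has $u_n=0$.

At the output, $\sum_{i<n}(u_i-u_{i+1})^2\ge u_1^2/n$. This gives $g\ge0$ for the first choice, and $g\ge-8n\Delta_0/\kappa\ge-\Delta_0/(2n)$ for the second. The point $\frac c{\mu n}\sum_ip_i$ shows that $g^*\le-\Delta_0/n$. The gap is thus at least $\Delta_0/(2n)>\epsilon$. ∎

## Appendix D: Proofs for Section 4

### Proof of Theorem 4.1

Each step has length at most $r$, so $\|e(y)\|\le\ell kr$ on $\mathcal C$. Inequality (2) with constant $q$ gives

$$\|e(y)-e(y')\|^2\le2\ell^2k^2r^2J(y,y')\le\tfrac12\lambda^2M\tau\,J(y,y').$$

Also $\Gamma\le5\delta$, so each inner solve costs $O(k\sqrt\nu)$ queries. Evaluating $g$ costs one query.

Suppose that $x_t$ is not $\epsilon$-stationary. The function $Q=g+\ell\|\cdot-x_t\|^2$ is $\ell$-strongly convex, and its minimizer over $\mathcal X$ lies farther than $r$ from $x_t$. Let $u$ be the point at distance $r$ on the segment toward that minimizer. Then $u$ minimizes $Q$ on $[x_t,u]$, so $Q(u)\le Q(x_t)-\ell r^2/2$. Equivalently,

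$$g(u)\le g(x_t)-\tfrac32\ell r^2 .$$

Using smoothness in both directions,

$$\begin{aligned}
g(x_{t+1})&\le\max_yH(x_{t+1},y)+\tau\nu\le\max_yH(u,y)+2\delta\\
&\le g(u)+\ell r^2+2\delta\le g(x_t)-\ell r^2/4 .
\end{aligned}$$

So the algorithm stops only at an $\epsilon$-stationary point. Every earlier step decreases $g$ by at least $\epsilon^2/(16\ell)$. The number of steps is therefore at most $S=1+16\ell\Delta_0\epsilon^{-2}$. The total cost is $O(m+S(m/k+k\sqrt\nu))$, which gives the stated bound. ∎

### Proof of Corollary 4.2

For polytopes, use Lemma 3.1(1). For a general body, John's theorem gives a centered ellipsoid $E$ with

$$E\subseteq\mathcal Y-\mathcal Y\subseteq\sqrt m\,E .$$

Fix $y^\circ\in\mathcal Y$, and put $\omega(y)=4\|y-y^\circ\|_E^2$. Then $0\le\omega\le4m$ and $J(y,y')=2\|y-y'\|_E^2$.

If $p^2\le q$ on $\mathcal Y$ for a constant $q$, the linear part of $p$ is bounded by $2\sqrt q$ on $E$. Hence

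$$(p(y)-p(y'))^2\le4q\|y-y'\|_E^2=2qJ(y,y').$$

Theorem 4.1 applies with $\mathcal C=\mathcal Y$ and $\nu=4m$. ∎
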